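\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\SO}{\mathsf{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title{A Simple Consistency Proof for Likelihood-Based Frequency Marching in Low SNR Multi-Reference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In multi-reference alignment, a signal is observed $n$ times, each time with a new random rotation and with Gaussian noise of level $\sigma$. Kreymer, Balanov and Bendory proposed a closed-form frequency marching estimator for this problem over $\SO(2)$ and $\SO(3)$. Their main theorem states that it is consistent when $\sigma\to\infty$ and $n/\sigma^6\to\infty$. We give a simpler proof. Conditioning on the lower frequencies of all the observations splits each update into an average of products of two posterior means, multiplied by the signal, and a centered error. A single pointwise Taylor bound controls both parts. The proof needs no Clebsch--Gordan coefficients and no result on bispectrum inversion, and it applies to every signal of full row rank, generic or not. We also prove that the final likelihood comparison in the $\SO(3)$ algorithm selects the correct handedness, a step that the original proof takes for granted.
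\end{abstract}

\section{Introduction}
\label{sec:intro}

Multi-reference alignment (MRA) asks for an estimate of a signal from noisy copies that have been moved by unknown group elements. Over $\SO(3)$, it is a basic model for averaging three-dimensional molecular volumes of unknown orientation. When the signal-to-noise ratio (SNR) is low, the rotations cannot be estimated individually, and the required sample size is set by the lowest moment that identifies the signal. For the models considered here this is the third moment, which leads to the scale $n\asymp\sigma^6$~\cite{perry2019,bandeira2023}.

Two approaches reach this scale. The first inverts the third moment, or bispectrum, typically one frequency band at a time~\cite{kakarala,edidin,bendory2025}. The second maximizes the marginalized likelihood, which at low SNR is governed by the same moments~\cite{bandeira2020,katsevich,fan2023,balanov2026}. Kreymer, Balanov and Bendory~\cite{kbb} combined features of both. Their estimator uses the bands already recovered to align each observation softly, averages the next band of the aligned observations, and fits this average to the estimated second moment. Their main result is that the estimator is consistent when $n=\omega(\sigma^6)$~\cite[Theorems~2.3 and~3.3]{kbb}.\footnote{All limits are taken as $\sigma\to\infty$ with $n=\omega(\sigma^6)$, that is, $n/\sigma^6\to\infty$, while the signal stays fixed. We write $\pto$ for convergence in probability, and $\oP$, $\OP$ for the usual stochastic orders.}

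The only proof we know is the one in~\cite{kbb}. It expands the update, identifies the leading cubic statistic with a part of the bispectrum, and appeals to~\cite{bendory2025} for its generic nondegeneracy. This route is delicate. The useful part of the update has size $\sigma^{-4}$, whereas the Taylor remainder of a single summand has size $\sigma^{-2}$. One must therefore show that several further orders cancel on average. One must also show that the cancellation survives when the alignment template is computed from the same data. Both points are treated only briefly in~\cite{kbb}.

We remove the need for this cancellation by conditioning on the lower bands of the whole sample. The template is then a constant, and the conditional mean of the next band of an observation is an exact posterior mean, of size $\sigma^{-2}$. The Taylor remainder now contributes $\sigma^{-5}$ and can be bounded in absolute value. The limit of the update has the form $\E[q^{\T}q]$ times the signal, so its positivity takes only a few lines. The same lemma serves both groups. A second lemma justifies the choice between two mirror-image initializations over $\SO(3)$, which is part of the estimator but is not analyzed in~\cite{kbb}.

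The ingredients have precedents. The conditioning step is a form of the Bayes identity known in statistical physics as the Nishimori identity~\cite{zdeborova}, and posterior means of irreducible representations are central to message passing for group synchronization~\cite{perry2018}. Our positivity argument uses the tensor-product mechanism behind bispectral uniqueness for nonsingular Fourier coefficients; see~\cite{kakarala} and~\cite[Lemma~2.5 and Proposition~3.5]{edidin}. The second lemma uses a cumulant expansion of the log-likelihood as in~\cite{fan2023,katsevich}, a polynomial test function to bound a divergence from below as in~\cite{bandeira2020}, and a $3\times3$ minor to detect handedness as in~\cite{bendory2025}. None of these results is assumed below. Our contribution is their use, after conditioning, to analyze the estimator of~\cite{kbb}.

\section{Frequency marching for low-SNR MRA over~$\SO(2)$}
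\label{sec:so2}

We start with the circle, where the idea can be seen in scalar form.

\subsection{Statistical model}
A real signal of bandlimit $L$ is described by its Fourier coefficients $F[0],\ldots,F[L]$. The data are
\begin{equation}
\label{eq:model2}
Y_j[k]=F[k]e^{-ik\theta_j}+\mathcal{E}_j[k],\qquad j=1,\ldots,n,\quad k=0,\ldots,L.
\end{equation}
The angles $\theta_j$ are uniform, and the $\mathcal{E}_j[k]$ are centered Gaussians of variance $\sigma^2$, circularly symmetric for $k\geq1$. All these variables are independent.

\subsection{The algorithm}
Algorithm~1 of~\cite{kbb} first computes $\widehat F[0]=\frac1n\sum_jY_j[0]$ and $\hat r_k^2=\max\{\frac1n\sum_j|Y_j[k]|^2-\sigma^2,0\}$, and puts $\widehat F[1]=\hat r_1$. For $k=2,\ldots,L$, it then puts $\widehat F[k]=\hat r_kZ_k/|Z_k|$, where
\begin{equation}
\label{eq:Zk}
Z_k=\frac1n\sum_{j=1}^nY_j[k]\,\frac{\int_0^{2\pi} e^{ik\theta}H_{j,k}(\theta)\,d\theta}{\int_0^{2\pi} H_{j,k}(\theta)\,d\theta},
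\qquad
H_{j,k}(\theta)=e^{\sigma^{-2}\sum_{m=1}^{k-1}\Re\left(\overline{Y_j[m]}\widehat F[m]e^{-im\theta}\right)}.
\end{equation}

\subsection{Consistency of the frequency marching estimator}

\begin{thm}[Consistency over $\SO(2)$]
\label{thm:so2}
In the model~\eqref{eq:model2}, let $F[k]\neq0$ for $k=1,\ldots,L$. If $\sigma\to\infty$ and $n=\omega(\sigma^6)$, then $\widehat F$ converges in probability to a rotation of $F$.
\end{thm}

Appendix~\ref{app:so2} contains the proof; here is the idea. Let $\nu_j$ be the conditional mean of $e^{-ik\theta_j}$ given the frequencies below $k$. The conditional mean of $Y_j[k]$ is then exactly $\nu_jF[k]$. If the weights in~\eqref{eq:Zk} were $\overline{\nu_j}$, the conditional mean of $Z_k$ would be
\[
\Big(\frac1n\sum_{j=1}^n|\nu_j|^2\Big)F[k],
\]
which has the phase of $F[k]$ at every noise level. Since $\nu_j$ has size $\sigma^{-2}$, this mean has size $\sigma^{-4}$. The conditional standard deviation has size $\sigma\cdot\sigma^{-2}/\sqrt n$, which is negligible when $n=\omega(\sigma^6)$. It therefore suffices that the actual weights agree with a positive multiple of $\overline{\nu_j}$ to leading order.

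\section{Frequency marching for low-SNR MRA over~$\SO(3)$}
\label{sec:so3}

\subsection{Statistical model}
The signal consists of matrices $F_\ell\in\R^{(2\ell+1)\times R}$, $\ell=0,\ldots,L$, where $R\geq 2L+1$. The data are
\begin{equation}
\label{eq:model3}
Y_{j,\ell}=D_\ell(g_j)F_\ell+\sigma W_{j,\ell},\qquad j=1,\ldots,n.
\end{equation}
Here $D_\ell$ is the real orthogonal Wigner matrix of degree $\ell$, the $g_j$ follow the Haar probability measure $dg$, and the entries of the $W_{j,\ell}$ are standard Gaussians, all independent.

This is the model of~\cite{kbb} in real coordinates. The conjugate-symmetric complex coefficients used there are obtained by multiplying band $\ell$ on the left by a fixed unitary matrix, which changes no Gram matrix and no likelihood. For $\ell=1$, we take this matrix to be the gauge $\widehat Q_1$ prescribed in~\cite{kbb}.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm of matrices and of collections of matrices. A rotation acts on a collection $G=(G_\ell)$ by $gG=(D_\ell(g)G_\ell)$, and $G_{<\ell}$ stands for $(G_1,\ldots,G_{\ell-1})$. Recall that $D_0=1$ and that $D_1$ is an isomorphism onto the $3\times3$ rotation matrices. Let $\mathcal V_\ell$ be the space of functions on the group spanned by the entries of $D_\ell$. We need two textbook facts~\cite[Chapter~II]{brocker}.
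\begin{itemize}
\item[(F1)] The spaces $\mathcal V_0,\mathcal V_1,\ldots$ are mutually orthogonal in $L^2(dg)$. Moreover, the entries of $\sqrt{2\ell+1}\,D_\ell$ are orthonormal.
\item[(F2)] For $\ell\geq2$, the representation $D_\ell$ occurs in $D_1\otimes D_{\ell-1}$. Hence every function in $\mathcal V_\ell$ is a sum of products $uu'$ with $u\in\mathcal V_1$ and $u'\in\mathcal V_{\ell-1}$.
\end{itemize}

\subsection{The algorithm}
\label{sec:alg3}
We recall Algorithm~2 and Remark~3.1 of~\cite{kbb}. As in the analysis given there, integrals over the group are taken to be exact. Decompositions of real matrices are real, with ties broken by any measurable rule. If $A=USV^{\T}$ is a singular value decomposition, we write $\polar(A)=UV^{\T}$.

The preliminary step computes
\[
\widehat M_\ell=\frac1n\sum_{j=1}^nY_{j,\ell}^{\T}Y_{j,\ell}-(2\ell+1)\sigma^2I_R
\]
and forms the matrix $\widetilde F_\ell$ with rows $\max\{\lambda_i,0\}^{1/2}v_i^{\T}$, where $(\lambda_i,v_i)$ are the $2\ell+1$ leading orthonormal eigenpairs of $\widehat M_\ell$. Band zero is estimated by
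\begin{equation}
\label{eq:F0}
\widehat F_0=\sign\Big\langle\frac1n\sum_{j=1}^nY_{j,0},\widetilde F_0\Big\rangle\,\widetilde F_0 .
\end{equation}

For a degree $\ell\geq2$ and a template $G=(G_1,\ldots,G_{\ell-1})$, define the alignment weights and the aligned average by
\begin{equation}
\label{eq:mu}
\mu_j(G)=\frac{\int D_\ell(g)\,e^{\langle Y_{j,<\ell},\,gG\rangle/\sigma^2}\,dg}{\int e^{\langle Y_{j,<\ell},\,gG\rangle/\sigma^2}\,dg},
\qquad
B_\ell(G)=\frac1n\sum_{j=1}^n\mu_j(G)^{\T}Y_{j,\ell}.
\end{equation}
Band zero is omitted because it cancels from the ratio. Given $\widehat F_1$, the algorithm computes, for $\ell=2,\ldots,L$,
\begin{equation}
\label{eq:update}
\widehat Q_\ell=\polar\big(B_\ell(\widehat F_{<\ell})\widetilde F_\ell^{\dagger}\big),\qquad \widehat F_\ell=\widehat Q_\ell\widetilde F_\ell,
\end{equation}
where $\dagger$ is the pseudoinverse. This is the Procrustes update of~\cite{kbb}: the whitened matrix used there is $\bar A_\ell=(\widetilde F_\ell\widetilde F_\ell^{\T})^{\dagger}\widetilde F_\ell B_\ell^{\T}=(B_\ell\widetilde F_\ell^{\dagger})^{\T}$.

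The march is run twice, from $\widehat F_1=\widetilde F_1$ and from $\widehat F_1=J\widetilde F_1$, where $J$ is a fixed orthogonal matrix of determinant $-1$. The estimator is the output with the larger value of
\[
\mathcal L(G)=\frac1n\sum_{j=1}^n\log\int e^{-|Y_j-gG|^2/(2\sigma^2)}\,dg .
\]

\subsection{Consistency of the frequency marching estimator over~$\SO(3)$}

The first lemma, proved in Appendix~\ref{app:step}, is the core of the argument. We use it with $t=1$ over $\SO(3)$ and with $t=1/2$ over $\SO(2)$.

\begin{lemma}[One marching step]
\label{lem:step}
Fix $2\leq\ell\leq L$ and $t>0$, and let $F_1,\ldots,F_{\ell-1}$ have full row rank. Let $G$ be a function of the lower bands $(Y_{j,<\ell})_{j\leq n}$ such that $G\pto tF_{<\ell}$. If $n=\omega(\sigma^6)$, then
\[
\sigma^4B_\ell(G)\pto t^2\,\Gamma_\ell F_\ell,
\]
where $\Gamma_\ell$ is a symmetric positive definite matrix that depends only on $F_{<\ell}$.
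\end{lemma}

The second lemma, proved in Appendix~\ref{app:hand}, is needed only to choose between the two runs.

\begin{lemma}[Choice of handedness]
\label{lem:hand}
Let $F_1$ have rank three. Let $G$ and $G'$ be estimates, depending on the data in any way, such that $G\pto F$, $G_0'=G_0$, $G_1'=SG_1$ for some orthogonal $S$ with $\det S=-1$, and
\[
G_\ell^{\T}G_\ell=(G_\ell')^{\T}G_\ell'=F_\ell^{\T}F_\ell+\oP(\sigma^{-1}),\qquad \ell=1,\ldots,L.
\]
If $n=\omega(\sigma^6)$, then $\PP\{\mathcal L(G)>\mathcal L(G')\}\to1$.
\end{lemma}

\begin{thm}[Consistency over $\SO(3)$]
\label{thm:so3}
In the model~\eqref{eq:model3}, let $F_0,\ldots,F_L$ have full row rank. If $\sigma\to\infty$ and $n=\omega(\sigma^6)$, then the estimator of Section~\ref{sec:alg3} satisfies
\[
\min_{h\in\SO(3)}|h\widehat F-F|\pto0 .
\]
\end{thm}

This is Theorem~3.3 of~\cite{kbb} without its genericity hypothesis. The proof, in Appendix~\ref{app:so3}, is an induction on $\ell$. In suitable frames, Lemma~\ref{lem:step} shows that $\sigma^4B_\ell\widetilde F_\ell^\dagger$ tends to $\Gamma_\ell$, whose polar factor is the identity.

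\section{Discussion and outlook}
\label{sec:discussion}

\subsection{What conditioning removes}
The marching argument of~\cite[Appendix~D]{kbb} has four tasks. It must compute the mean of a cubic statistic through Clebsch--Gordan couplings, control the higher-order terms on average, pass from the true template to the estimated one, and import a generic rank theorem. Here the first is replaced by Bayes' rule. The second and third are covered by the single pointwise inequality~\eqref{eq:pointwise}, which holds for all nearby templates at once and asks for no rate of convergence. The fourth is replaced by polarization and (F2).

\subsection{Other models}
Appendix~\ref{app:step} uses only three properties of the group and the signal, listed at its start, so Lemma~\ref{lem:step} holds for every compact group and signal that have them. The conditioning relies on each band being observed separately, with independent noise. The tomographic projection in cryo-electron microscopy mixes the bands, and our proof does not cover that model.

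\appendix

\section{Proof of Lemma~\ref{lem:step}}
\label{app:step}

We use only the following properties of the orthogonal representations $D_k$ and of the signal. Put $\mathcal U=\mathcal V_1+\cdots+\mathcal V_{\ell-1}$.
\begin{itemize}
\item[(a)] The space $\mathcal V_\ell$ is orthogonal to the constants and to $\mathcal U$.
\item[(b)] Every function in $\mathcal V_\ell$ is a sum of products of two functions in $\mathcal U$.
\item[(c)] Every function in $\mathcal U$ has the form $g\mapsto\langle x,gF_{<\ell}\rangle$ for some $x$.
\end{itemize}
Properties (a) and (b) follow from (F1) and (F2). Property (c) follows from full row rank, since $\langle x_k,D_k(g)F_k\rangle=\langle x_kF_k^{\T},D_k(g)\rangle$ and $x_kF_k^{\T}$ can be any square matrix.

For bounded functions $u,v$ on the group, let $[v]_s=\int ve^{su}dg\big/\int e^{su}dg$. Iterating the identity $\frac{d}{ds}[v]_s=[vu]_s-[v]_s[u]_s$ gives
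\begin{equation}
\label{eq:derivative}
\Big|\frac{d^k}{ds^k}[v]_s\Big|\leq C_k\|v\|_\infty\|u\|_\infty^k\qquad\text{for all real }s.
\end{equation}
Below, $\sigma\geq1$, and $C$ denotes constants that depend only on $F$, $t$ and the dimensions.

\begin{proof}
\emph{Step 1: the weights.} Write $W_j=W_{j,<\ell}$ and $x_j=Y_{j,<\ell}/\sigma=W_j+g_jF_{<\ell}/\sigma$, and set
\[
q(x,G)=\frac12\int\langle x,gG\rangle^2D_\ell(g)\,dg,
\qquad
\Gamma_\ell=\E\big[q(W_1,F_{<\ell})^{\T}q(W_1,F_{<\ell})\big].
\]
With $u(g)=\langle x_j,gG\rangle$, we have $\mu_j(G)=[D_\ell]_{1/\sigma}$. By (a), $\int D_\ell\,dg=\int uD_\ell\,dg=0$, so the Taylor expansion of $[D_\ell]_s$ at zero begins with $s^2q(x_j,G)$. By~\eqref{eq:derivative} with $k=3$,
\[
|\sigma^2\mu_j(G)-q(x_j,G)|\leq C|x_j|^3|G|^3/\sigma .
\]
Since $q$ is homogeneous quadratic in each argument, it follows that, whenever $|G-tF_{<\ell}|\leq1$,
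\begin{equation}
\label{eq:pointwise}
\big|\sigma^2\mu_j(G)-t^2q(W_j,F_{<\ell})\big|\leq C(1+|W_j|)^3\big(\sigma^{-1}+|G-tF_{<\ell}|\big).
\end{equation}
This inequality is deterministic, so the dependence of $G$ on the data is harmless. It also holds with $(F_{<\ell},1)$ in place of $(G,t)$. Its last factor is $\oP(1)$ and does not depend on $j$. The law of large numbers for the standard Gaussians $W_j$ therefore gives
\begin{equation}
\label{eq:lln}
\frac{\sigma^4}{n}\sum_{j=1}^n\mu_j(G)^{\T}\mu_j(F_{<\ell})\pto t^2\,\Gamma_\ell,
\qquad
\frac{\sigma^4}{n}\sum_{j=1}^n|\mu_j(G)|^2=\OP(1).
\end{equation}

\emph{Step 2: conditioning.} Condition on $\mathcal Y=(Y_{j,<\ell})_{j\leq n}$. Then $G$ and all the weights are fixed, and the $Y_{j,\ell}$ remain independent. Since $|gF_{<\ell}|$ does not depend on $g$, Bayes' rule shows that $g_j$ has conditional density proportional to $e^{\langle Y_{j,<\ell},\,gF_{<\ell}\rangle/\sigma^2}$. The noise $W_{j,\ell}$ is independent of $(g_j,\mathcal Y)$. Hence
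\[
Y_{j,\ell}=\mu_j(F_{<\ell})F_\ell+\xi_j,\qquad \E[\xi_j\mid\mathcal Y]=0,\qquad \E[|\xi_j|^2\mid\mathcal Y]\leq C\sigma^2 .
\]
Substituting into~\eqref{eq:mu},
\[
\sigma^4B_\ell(G)=\Big(\frac{\sigma^4}{n}\sum_{j=1}^n\mu_j(G)^{\T}\mu_j(F_{<\ell})\Big)F_\ell+N,
\qquad
N=\frac{\sigma^4}{n}\sum_{j=1}^n\mu_j(G)^{\T}\xi_j .
\]
By~\eqref{eq:lln}, the first term tends to $t^2\Gamma_\ell F_\ell$, and
\[
\E[|N|^2\mid\mathcal Y]\leq\frac{C\sigma^6}{n}\cdot\frac{\sigma^4}{n}\sum_{j=1}^n|\mu_j(G)|^2\pto0 .
\]
The conditional Chebyshev inequality and bounded convergence give $N\pto0$.

\emph{Step 3: positivity.} By its definition, $\Gamma_\ell$ is symmetric and positive semidefinite. If $a^{\T}\Gamma_\ell a=0$, then the polynomial $x\mapsto q(x,F_{<\ell})a$ vanishes identically. By (c), $\int u^2D_\ell a\,dg=0$ for all $u\in\mathcal U$. By polarization, $\int uu'D_\ell a\,dg=0$ for all $u,u'\in\mathcal U$. By (b), each entry of $D_\ell a$ is then orthogonal to itself, so $|a|^2=\int|D_\ell(g)a|^2dg=0$.
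\end{proof}

\section{Proof of Theorem~\ref{thm:so2}}
\label{app:so2}
\begin{proof}
Rotating $F$ does not change the law of the data, so assume $F[1]>0$. Chebyshev's inequality gives $\widehat F[0]\pto F[0]$ and $\hat r_k\pto|F[k]|$. In particular, $\widehat F[1]\pto F[1]$.

Identify $\mathbb C$ with $\R^2$, and let $D_k(\theta)$ be multiplication by $e^{-ik\theta}$. For $k\geq1$, the model~\eqref{eq:model2} then has the form~\eqref{eq:model3} with noise level $\tau=\sigma/\sqrt2$. Transposition is complex conjugation, so $Z_k=B_k(\widehat F_{<k}/2)$, with $\tau$ in place of $\sigma$ in~\eqref{eq:mu}. The space $\mathcal V_k$ is spanned by $\cos k\theta$ and $\sin k\theta$. Thus (a) holds, (b) follows from the addition formulas, and (c) holds because the coefficients of $F$ are nonzero. Moreover, $q$ is multiplication by a complex number, so $\Gamma_k$ is a positive scalar.

If $\widehat F_{<k}\pto F_{<k}$, then Appendix~\ref{app:step} with $t=1/2$ gives $\tau^4Z_k\pto\Gamma_kF[k]/4$. Hence $\widehat F[k]=\hat r_kZ_k/|Z_k|\pto F[k]$, and the theorem follows by induction.
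\end{proof}

\section{Proof of Lemma~\ref{lem:hand}}
\label{app:hand}
\begin{proof}
Band zero contributes equally to both likelihoods, so we discard it. We work on the event $|G'|=|G|\leq|F|+1$, whose probability tends to one. Put $\varepsilon=1/\sigma$ and $x_j=Y_j/\sigma$. Let $p_G$ be the density of $W+\varepsilon gG$, for a standard Gaussian $W$ and an independent uniform rotation $g$. Write $\E_Gf=\int fp_G\,dx$, with $G$ held fixed. Then
\[
\mathcal L(G)-\mathcal L(G')=\frac1n\sum_{j=1}^n\Lambda(x_j),\qquad \Lambda=\log(p_G/p_{G'}).
\]
We show that this average is close to the Kullback--Leibler divergence $\E_G\Lambda$, and then bound the divergence from below.

\emph{Step 1: reduction to a divergence.} Up to a term that does not depend on $G$, we have $\log p_G(x)=K(\varepsilon)-\varepsilon^2|G|^2/2$, where $K(s)=\log\int e^{su}dg$ and $u(g)=\langle x,gG\rangle$. By (F1),
\[
K(0)=K'(0)=0,\qquad K''(0)=\sum_{\ell=1}^L\frac{\tr(x_\ell G_\ell^{\T}G_\ell x_\ell^{\T})}{2\ell+1},
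\]
and these values are the same for $G'$. Since $K'(s)=[u]_s$, each $K^{(k)}(0)$ is a polynomial in $(x,G)$ of degree at most $k$ in $x$, and~\eqref{eq:derivative} gives $|K^{(7)}|\leq C|x|^7$. By Taylor's theorem,
\begin{equation}
\label{eq:Lambda}
|\Lambda(x)-\varepsilon^3w(x)|\leq C\varepsilon^7|x|^7,
\end{equation}
where $w$ is a polynomial of degree at most six. Its coefficients depend on $(G,G',\varepsilon)$ and are bounded by $C$.

Let $f$ be a fixed monomial. Then $\E_Gf$ is a fixed polynomial in $\varepsilon G$. By (F1), its linear part vanishes and its quadratic part is linear in the matrices $\varepsilon^2G_\ell^{\T}G_\ell$. The hypotheses on $G$ therefore give $\E_Gf-\E_Ff=\oP(\varepsilon^3)$. By Chebyshev's inequality, also $\frac1n\sum_jf(x_j)-\E_Ff=\OP(n^{-1/2})=\oP(\varepsilon^3)$. Applying both estimates to the finitely many monomials of degree at most six, and using~\eqref{eq:Lambda}, we obtain
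\begin{equation}
\label{eq:gap}
\mathcal L(G)-\mathcal L(G')=\E_G\Lambda+\oP(\varepsilon^6).
\end{equation}

\emph{Step 2: the lower bound.} Let $m(x)$ be a $3\times3$ minor of band one of $x$, chosen so that $m(F)\neq0$. A determinant is linear in each column, the columns of $W$ are independent and centered, and $\det D_1(g)=1$. Hence $\E_Gm=\varepsilon^3m(G)=-\E_{G'}m$. By the Cauchy--Schwarz inequality,
\[
4\varepsilon^6m(G)^2=\Big(\int m\,(p_G-p_{G'})\Big)^2
\leq\int m^2\big(\sqrt{p_G}+\sqrt{p_{G'}}\big)^2\int\big(\sqrt{p_G}-\sqrt{p_{G'}}\big)^2\leq C\,\E_G\Lambda .
\]
The last step uses the boundedness of $\E_Gm^2+\E_{G'}m^2$ and the inequality $\Lambda\geq2-2\sqrt{p_{G'}/p_G}$. Since $m(G)\pto m(F)\neq0$, equation~\eqref{eq:gap} gives $\sigma^6(\mathcal L(G)-\mathcal L(G'))\geq c+\oP(1)$ for a constant $c>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:so3}}
\label{app:so3}
\begin{proof}
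\emph{Step 1: initialization.} By Chebyshev's inequality, $\widehat M_\ell-F_\ell^{\T}F_\ell=\OP(\sigma^2/\sqrt n)$. Among positive semidefinite matrices of rank at most $2\ell+1$, the spectral truncation $\widetilde F_\ell^{\T}\widetilde F_\ell$ is nearest to $\widehat M_\ell$. Therefore
\begin{equation}
\label{eq:gram}
|\widetilde F_\ell^{\T}\widetilde F_\ell-F_\ell^{\T}F_\ell|\leq2|\widehat M_\ell-F_\ell^{\T}F_\ell|=\oP(\sigma^{-1}).
\end{equation}
Let $O_\ell=\polar(F_\ell\widetilde F_\ell^{\T})$, which minimizes $|O\widetilde F_\ell-F_\ell|$ over orthogonal $O$. Matrices of the same size with the same Gram matrix differ by a left orthogonal factor, so~\eqref{eq:gram} and compactness give $O_\ell\widetilde F_\ell\pto F_\ell$. Formula~\eqref{eq:F0} is unchanged when $\widetilde F_0$ is replaced by $O_0\widetilde F_0$, and the sample mean tends to $F_0\neq0$. Hence $\widehat F_0\pto F_0$, and we may assume $L\geq1$.

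Exactly one of $O_1$ and $O_1J^{\T}$ has determinant one, and so equals $D_1(h)$ for a rotation $h$. From now on, $\widehat F$ denotes the output of the corresponding run, so that $D_1(h)\widehat F_1=O_1\widetilde F_1\pto F_1$. Both $h$ and the choice of this run depend on the data only through band one.

\emph{Step 2: induction.} Suppose that $h\widehat F_{<\ell}\pto F_{<\ell}$. This template is a function of the lower bands, so Lemma~\ref{lem:step} applies to it. Invariance of the Haar measure gives $B_\ell(hG)=D_\ell(h)B_\ell(G)$ for every $G$. Since the pseudoinverse is continuous at the full-rank matrix $F_\ell$,
\[
\sigma^4D_\ell(h)\big(B_\ell(\widehat F_{<\ell})\widetilde F_\ell^{\dagger}\big)O_\ell^{\T}
=\sigma^4B_\ell(h\widehat F_{<\ell})\,(O_\ell\widetilde F_\ell)^{\dagger}
\pto\Gamma_\ell F_\ell F_\ell^{\dagger}=\Gamma_\ell .
\]
On invertible matrices, $\polar$ is continuous, ignores positive scalars, and commutes with orthogonal factors on either side. As $\polar(\Gamma_\ell)=I$, the update~\eqref{eq:update} satisfies $D_\ell(h)\widehat Q_\ell O_\ell^{\T}\pto I$. Thus
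\[
D_\ell(h)\widehat F_\ell=\big(D_\ell(h)\widehat Q_\ell O_\ell^{\T}\big)\big(O_\ell\widetilde F_\ell\big)\pto F_\ell,
\]
and by induction $h\widehat F\pto F$.

\emph{Step 3: selection.} Let $G=h\widehat F$, and let $G'$ be the output of the other run. They share band zero, and in band one they differ by an orthogonal matrix of determinant $-1$. In each band $\ell\geq1$, both have Gram matrix $\widetilde F_\ell^{\T}\widetilde F_\ell$, so Lemma~\ref{lem:hand} applies by~\eqref{eq:gram}. Since $\mathcal L(h\widehat F)=\mathcal L(\widehat F)$, the algorithm returns $\widehat F$ with probability tending to one.
\end{proof}

\end{document}
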